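# On the Minority Game in the Reduced Strategy Space: Exact Results for Linear Payoff and Random Histories

Claude

*Autonomous unpublished manuscript*

*We study the minority game on the reduced strategy space of Challet and Zhang, with linear payoff and random histories, when $N\to\infty$ at fixed $\rho=2^M/N$. For Gaussian initial virtual gains of order $2^M$, with an arbitrarily small prefactor, we obtain the exact time course of $\sigma^2/N$ for every $\rho$ and every number $S$ of strategies. It is given by a closed system of diffusions on a random tree. When old gains are progressively forgotten, any long-time limit satisfies an explicit cavity equation. Without oblivion and for large $\rho$ we prove convergence in time average, with $\sigma^2/N=1/4-4/(9\rho)+O(\rho^{-2})$ for $S=2$. The game without oblivion is never efficient, contrary to what is predicted in the full strategy space, but it has a phase transition of its own. We compute its mean absolute virtual gain for all $\rho$, and show that it is singular at $\rho_*\simeq0.4576$ for $S=2$ and at $\rho_*\sim S^2/(2e)$ for large $S$.*

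In the minority game [1], $N$ players repeatedly choose one of two sides, each following the best of his $S$ strategies. The fluctuations $\sigma^2/N$ of the attendance are governed by $\rho=2^M/N$ [2]. To explain this, Challet and Zhang [3] introduced a reduced space $V_M$ of $2\cdot2^M$ strategies, any two of which are opposite or uncorrelated. In their simulations it gave nearly the same $\sigma^2/N$ as the full space. By counting opposite pairs they estimated $\sigma^2/N$ for $\rho\gg1$, and they suggested that allowing for repeated draws of a strategy might give the other regions.

The reduced space became the basis of the crowd-anticrowd theory [4,5], where the correlations between crowds are approximated or measured. It is commonly used as a substitute for the full space, although a difference was seen numerically in a modified game [6]. The statistical mechanics of the full game developed separately, for a linear payoff and random histories [7]. A replica computation predicts an efficient phase below $\rho\simeq0.3374$ for $S=2$ [8]. Marsili and Challet [9] proposed a diffusion whose noise is set by $\sigma^2$ itself, but in the full space this is an approximation [10].

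Here we treat the reduced game rigorously, with the same payoff and histories. We prove that a diffusion of the type proposed in [9] is exact on $V_M$, and we study its stationary states. We then show that the long-run virtual gains solve a signed version of the load balancing problem of Hajek [11] and Anantharam and Salez [12], and we locate its phase transition.

## I. The game as a system of loads

Put $P=2^M$ and identify histories $\mu$ with vectors of $\mathbb F_2^M$. Then $V_M=\{\pm h_v: v\in\mathbb F_2^M\}$, where $h_v(\mu)=(-1)^{v\cdot\mu}$. We call $v$ a *label*. Player $i$ draws $S\ge2$ independent uniform strategies $\varepsilon_{is}h_{v_{is}}$. Throughout, $P\to\infty$ and $P/N\to\rho\in(0,\infty)$.

The histories $\mu_t$ are independent and uniform. Each player uses his strategy of highest virtual gain, taking the lowest index $s$ in a tie. Let $A(t)$ be the sum of the actions. The virtual gain of a strategy $a$ is then multiplied by $e^{-\kappa/P}$ and changed by $-a(\mu_t)A(t)$. The usual game has $\kappa=0$, while $\kappa>0$ is the progressive oblivion suggested in [3].

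Write the virtual gain of $\varepsilon h_v$ as $-P\varepsilon y_v$, and call $\varepsilon y_v$ its *cost*. The $y_v(0)$ are independent centered Gaussians of variance $\delta^2$. The *load* $L_v(y)$ is the number of players using $h_v$ minus the number using $-h_v$. Away from ties, $L$ is the gradient of
$$\Phi(y)=\sum_i\min_s\varepsilon_{is}y_{v_{is}}.$$
Set $\langle f,g\rangle=P^{-1}\sum_vf_vg_v$, with norms normalized accordingly, and $\hat f(\mu)=\langle f,h(\mu)\rangle$. Then $\sum_\mu|\hat f(\mu)|^2=\|f\|^2$ and $A(t)=P\hat L(\mu_t)$, so that
$$y_v(t+1)=e^{-\kappa/P}y_v(t)+\hat L(\mu_t)h_v(\mu_t),\tag{1}$$
$$\sigma^2(t):=\tfrac14E[A(t)^2\mid\text{past}]=\tfrac P4\|L(y(t))\|^2.\tag{2}$$

The players are the edges of a sparse random hypergraph on the labels. Its local limit is a tree $\mathcal T$ with root $o$. Each label has a Poisson$(S/\rho)$ number of child players, each player has $S-1$ child labels, and the signs are independent and fair.

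On $\mathcal T$ we only consider equivariant fields, whose value at $v$ is a fixed function of the marked tree seen from $v$, and we put $\langle f,g\rangle=Ef_og_o$. The mass transport principle [13] says that the root sends and receives the same mean mass under any equivariant rule. It lets us sum player by player, as in a finite system.

Three facts will be used repeatedly. First, $|L_v|\le\deg v$, and each isolated player contributes $1$ to $\sum_v L_v^2$. Hence on $\mathcal T$, and with probability tending to one in the finite system,
$$0<c\le\|L(y)\|^2\le C\quad\text{for all }y.\tag{3}$$

Second, for every odd nondecreasing $\psi$,
$$\langle\psi(y-y'),L(y)-L(y')\rangle\le0.\tag{4}$$
Indeed, if a player uses $\varepsilon h_v$ at $y$ and $\varepsilon'h_w$ at $y'$, then $\varepsilon(y-y')_v\le\varepsilon'(y-y')_w$.

Third, let the players of a finite system mix their strategies with frequencies $\pi_{is}$. The resulting loads form a polytope. Call $L^*$ its point of smallest norm. On this polytope $L(y)$ minimizes $\langle y,\cdot\rangle$ and $L^*$ minimizes $\langle L^*,\cdot\rangle$. Therefore
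$$\langle y-\tau L^*,L(y)-L^*\rangle\le0\qquad(\tau\ge0).\tag{5}$$

## II. Dynamics of the fluctuations

**Theorem 1.** *Let $S\ge2$, $\rho>0$, $\kappa\ge0$ and $\delta>0$. Give the labels of $\mathcal T$ independent Brownian motions $B_v$ and independent $\mathcal N(0,\delta^2)$ initial values. The system*
$$dY_v=(L_v(Y)-\kappa Y_v)\,d\tau+\sqrt{Q(\tau)}\,dB_v,\qquad Q(\tau)=E\,L_o(Y(\tau))^2,\tag{6}$$
*has a unique adapted equivariant solution. For every $\tau\ge0$,*
$$\sigma^2(\lfloor\tau P\rfloor)/N\to\rho\,Q(\tau)/4\quad\text{in probability.}$$

The proof is in Appendices A and B. Local limits of diffusions driven by independent noises are known [14]. In (1), however, a single random history moves all the labels, and the drift is discontinuous. The main task is to exclude that a few histories with attendance of order $N$ carry a finite part of $\sigma^2$.

**Corollary.** *As $\rho\to0$, uniformly in $\tau$,*
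$$\frac{\rho\,Q(\tau)}4\sim\frac{S^2}{8\rho}\left(\frac1{2S-1}-\frac{(S-1)!^2}{(2S-1)!}\right).$$

For $S=2$ this is $1/(12\rho)$, so the upper estimate of [4] is asymptotically exact in our setting.

*Proof.* Since $y(t)$ has a density, the $2P$ costs are distinct. Let $x_v\in[0,1]$ be the relative rank of the cost of $h_v$, and put $\ell_v=\frac S2((1-x_v)^{S-1}-x_v^{S-1})$.

Cut the ranking into $J$ nearly equal blocks, and let the players compare blocks instead of costs. Fix the blocks and a vector $f\in\{\pm1\}^P$. Both $\sum_v f_vL_v$ and the number of players with two strategies in one block are then sums of $N$ independent bounded terms. There are at most $(2J^2)^P$ choices of blocks and $f$.

For small $\rho$, Hoeffding's inequality thus gives $\|\rho L-\ell\|_1\le C/J$ for all rankings at once, with high probability. The fourth moment of $\rho\deg v$ is bounded, so $\|\rho L-\ell\|$ is small as well. It remains to integrate $\ell^2$. ∎

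## III. Stationary states

Fix $\gamma>0$ and consider the following equation in law for a random probability density $m$ on $\mathbb R$:
$$m(y)\propto e^{-\gamma y^2/2}\prod_{j=1}^nu_j(\varepsilon_jy),\qquad u_j(x)=\int e^{\min(x,\,\varepsilon_{j1}z_1,\dots,\,\varepsilon_{j,S-1}z_{S-1})}\prod_lm_{jl}(z_l)\,dz_l.\tag{7}$$
Here $n$ is Poisson$(S/\rho)$, the signs are fair, the $m_{jl}$ are copies of $m$, and all are independent. With $p_j(y)=(u_j'/u_j)(\varepsilon_jy)$, put
$$q(\gamma)=E\int m(y)\Big[\Big(\sum_j\varepsilon_jp_j\Big)^2+\sum_jp_j(1-p_j)\Big]dy.$$

**Theorem 2.** *For all $S,\rho,\gamma$, equation (7) has a unique solution in law, and iteration from any starting law converges to it. If $\kappa,\delta>0$ and $Q(\tau)$ has a limit $Q_\infty$, then*
$$Q_\infty=q(\kappa Q_\infty/2).\tag{8}$$

*Proof.* Consider the Gibbs weight $\nu_\gamma\propto\exp(\Phi(y)-\gamma\sum_vy_v^2/2)$. Given the other coordinates, $y_v$ lies stochastically between the Gaussians of means $\pm\deg v/\gamma$ and variance $1/\gamma$. Its conditional density is at most $C(1+\deg v)$.

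On a tree we can change the signs of the $y_v$, $v\ne o$, so that each player has the same sign on all his strategies. These signs are independent and fair. We call such a system *aligned*. There $\Phi$ is supermodular, so finite-volume Gibbs measures increase stochastically with their boundary values [15]. The boundary values $\pm\infty$ give equivariant limits $\nu^-\le\nu^+$, which enclose all other limits.

Under either of them, integration by parts gives $\gamma Ey_o=EL_o$. A player's total contribution to the loads is his sign, so mass transport gives $EL_o=0$ on average over the tree. The two ordered measures thus have equal means, and they coincide.

Hence the root's neighborhood forgets distant boundary values, uniformly in those values. Equation (7) is the recursion for the root marginal, which proves the first claim. Given $y_o=y$, the root's players use $o$ independently with probabilities $p_j(y)$. So, in the finite system, $E\int\|L\|^2d\nu_\gamma\to q(\gamma)$.

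Now run the first equation of (6) on the finite hypergraph, with the function $Q$ of Theorem 1. By the local approximation of Appendix A, $E\|L(Y(\tau))\|^2\to Q(\tau)$. Let $Z$ be the stationary solution with $Q_\infty$ in place of $Q$, driven by the same Brownian motions. Then $2Z/Q_\infty$ has law $\nu_\gamma$ with $\gamma=\kappa Q_\infty/2$. By (4),
$$\tfrac d{d\tau}E\|Y-Z\|^2\le-2\kappa E\|Y-Z\|^2+\big(\sqrt Q-\sqrt{Q_\infty}\big)^2 .$$
Thus $E\|Y-Z\|^2\to0$ as $\tau\to\infty$, uniformly in $P$. Inequality (A4) and the density bound for $Z$ give the same for the loads, after $P\to\infty$. This proves (8). ∎

We turn to $\kappa=0$. If $\rho>S(S-1)$, the tree $\mathcal T$ is finite. On a finite tree the loads determine the frequencies, as one sees by removing leaves. Let $\pi_{is}$ be those of $L^*$, let $|\mathcal T|$ be the number of labels, and put
$$R(\mathcal T)=\sum_v(L_v^*)^2+\sum_{i,s}\pi_{is}(1-\pi_{is}),\qquad q_0=E\big[R(\mathcal T)/|\mathcal T|\big].$$

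**Theorem 3.** *Let $\kappa=0$, $\delta>0$ and $\rho>S(S-1)$. If $Q(\tau)$ converges, its limit is $q_0$. For all $\rho$ above some $\rho_0(S)$, without assuming convergence, $T^{-1}\int_0^T(Q-q_0)^2d\tau\to0$. As $\rho\to\infty$,*
$$\frac{\rho\,q_0}4=\frac14-\frac{S^3(S-1)}{2(2S-1)^2\rho}+O(\rho^{-2}).\tag{9}$$

The first two claims are proved in Appendix C. To obtain (9), note that an isolated player has $R=1$. Components with two players occur at rate $S^2/(2\rho^2)+O(\rho^{-3})$ per label.

- In half of them the shared label carries opposite signs. Both players use it, and $R=0$.
- In the other half each player uses it with frequency $1/(2S-1)$, and $R=2+2/(2S-1)^2$.

Larger components contribute $O(\rho^{-3})$ to $q_0-1/\rho$, and (9) follows. For $S=2$ the coefficient is $4/9$. The pair counting of [3], offered there as a lower bound on $\sigma^2/N$, gives $1/2$. The difference comes from the pairs of equal strategies.

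## IV. Efficiency

Define the mean attendance after the history $\mu$, and the predictability, by
$$\langle A|\mu\rangle=\frac Pt\sum_{t'<t:\ \mu_{t'}=\mu}A(t'),\qquad H=\frac1P\sum_\mu\langle A|\mu\rangle^2 .$$
As in [8], the game is *efficient* when $H/N\to0$. The next result allows zero initial gains and arbitrarily long times.

**Theorem 4.** *Let $\kappa=0$, $\delta\ge0$ and $t/P\to\infty$. The following limits hold in probability, for all $S$ and $\rho$.*

1. *$\|Py(t)/t-L^*\|\to0$. In this sense $h_v$ earns the virtual gain $-L_v^*$ per round.*
2. *The empirical law of $L^*$ tends to the law of a variable $\mathcal L$. This is the limit as $\gamma\to0$ of the law of $\gamma Y$, where $Y$ has the density $Em$ given by (7).*
3. *$H/N\to\rho E\mathcal L^2\ge e^{-S^2/\rho}/S>0$.*

*Proof.* The mean of the step (1) is $L/P$, and its mean squared norm is $\|L\|^2/P$. By (5), $E\|y(t)-tL^*/P\|^2$ grows by at most $C/P$ per step. This gives the first claim.

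Integration by parts gives $\int\langle y-L^*/\gamma,\ \gamma y-L(y)\rangle\,d\nu_\gamma=1$. With (5), this yields $\int\|\gamma y-L^*\|^2d\nu_\gamma\le\gamma$ on every finite hypergraph. The second claim follows from the local convergence of $\nu_\gamma$ established in Section III. Second moments converge because $|L_v^*|\le\deg v$.

Finally, $H=P\|P(y(t)-y(0))/t\|^2$ by Parseval's identity. A fraction $e^{-S^2/\rho}$ of the players are isolated, and each contributes $1/S$ to $\sum_v(L_v^*)^2$. ∎

## V. The phase transition

Let $g(\rho)=E|\mathcal L|$. For $\kappa=0$ it is the mean absolute virtual gain per round of a strategy of $V_M$. Let $\Pi_u,\Pi_w$ be independent Poisson variables of means $u,w$. For $a,b\in[0,1]$ put $d=S/(2\rho)$, $u=da^{S-1}$, $w=db^{S-1}$, and
$$\Gamma(a,b)=2E\max(\Pi_u,\Pi_w)-\frac{1+(S-1)(a^S+b^S)}\rho .$$
With the modified Bessel functions $I_0,I_1$, write
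$$p(s)=e^{-s}I_0(s),\qquad K(s)=e^{-s}(I_0(s)+I_1(s)).$$
Both decrease, and $(sK)'=p$. The equation $2a=1+p(2da^{S-1})$ has a unique root $a_0$, and $g_0(\rho)=\Gamma(a_0,a_0)$ is analytic on $(0,\infty)$.

**Theorem 5.** *For all $S\ge2$ and $\rho>0$,*
$$g(\rho)=\max_{a,b\in[0,1]}\Gamma(a,b).\tag{10}$$
*The number $\rho_*=\sup\{\rho:g(\rho)>g_0(\rho)\}$ is positive and finite, and $g$ is not analytic at $\rho_*$. As $S\to\infty$, $\rho_*\sim S^2/(2e)$. For $S=2$ one has $g>g_0$ exactly when*
$$\rho<\rho_*=K(s_*)\simeq0.4576,\qquad\text{where }s_*K(s_*)=1+p(s_*),\quad s_*\simeq2.744 .$$

The proof of (10) combines interpolation [16], the addition of one site [17], and a small random perturbation in the spirit of [18].

*Reduction.* By the proof of Theorem 4, $g$ depends only on the limiting tree. We may therefore use an aligned system with Poisson$(P/(2\rho))$ players of each sign. For extra loads $x\in\mathbb Z^P$ define
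$$F(x)=\min_\ell\sum_v(\ell_v+x_v)^+=\max_X\Big(\Phi(1_X)+\sum_{v\in X}x_v\Big),$$
where $\ell$ runs over the polytope and $X$ over sets of labels. The equality follows from the minimax theorem and from $\Phi(y)=\int_0^1\Phi(1_{\{y>r\}})\,dr$ on $[0,1]^P$.

Taking $\ell=L^*$ and $X=\{L^*>0\}$ gives equal values, so $F(0)=\sum_v(L_v^*)^+$. By symmetry, $g=2\lim EF(0)/P$. The minimum is a network flow problem with integer data, so it is attained by pure choices.

Let $\alpha$ be the fraction of labels with $F(x+e_v)=F(x)+1$, and $\beta$ the fraction with $F(x-e_v)=F(x)$. A unit $+1$ or $-1$ placed at random changes $F$ on average by $\alpha$ or $\beta-1$. A new player takes the best of $S$ such placements. According to his sign, he changes $F$ on average by $\alpha^S$ or $\beta^S-1$.

*Lower bound.* For $r\in[0,1]$, multiply the mean number of players by $r$. Add Poisson numbers of randomly placed units $+1$ and $-1$, with means $(1-r)uP$ and $(1-r)wP$. By convexity of the $S$-th power,
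$$\frac d{dr}\frac{EF}P=E\Big[\frac{\alpha^S+\beta^S-1}{2\rho}-u\alpha+w(1-\beta)\Big]\ge w-\frac{1+(S-1)(a^S+b^S)}{2\rho}.$$
At $r=0$ we have $EF/P=E\max(\Pi_u,\Pi_w)-w$. Hence $g\ge\Gamma(a,b)$.

*Upper bound.* Add Poisson$(r_\pm)$ randomly placed units $\pm1$, where $(r_+,r_-)/\sqrt P$ is uniform in $[1,2]^2$. This changes $EF$ by $o(P)$.

The function $F$ is convex. It is also supermodular, being the maximum over $X$ of a function supermodular in $(X,x)$. So its second difference with respect to two units has the sign of their product. The means of these differences are the second derivatives of $EF$ in $(r_+,r_-)$, whereas the first derivatives are bounded by $1$. On average over $r_\pm$, the second differences therefore have mean modulus $O(P^{-1/2})$.

These differences are integers, and adding a fixed number of further random units changes the law of the system by $o(1)$ in total variation. Consequently, with probability tending to one, the effects of any fixed number of random units on $F$ are additive.

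Couple the systems with $P$ and $P+1$ labels through their common part, to which $\alpha,\beta$ now refer. Up to $o(1)$ errors:

- The smaller system has Poisson$((S-1)/(2\rho))$ further players of each sign.
- The larger one has a new label, held by Poisson$(d)$ new players of each sign.

In the second case let $n_-$ be the number of new negative players. Let $k_-$ of them be unable to lower $F$ at their old labels, and let $k_+$ positive players be unable to avoid raising it there. By additivity it is optimal to send exactly these $k_++k_-$ players to the new label. This changes $F$ by
$$(k_+-k_-)^+-(n_--k_-)=\max(k_+,k_-)-n_- .$$
Given the common part, $k_+$ and $k_-$ are independent Poisson variables of means $d\alpha^{S-1}$ and $d\beta^{S-1}$. Therefore
$$EF_{P+1}-EF_P=\tfrac12E\,\Gamma(\alpha,\beta)+o(1)\le\tfrac12\max\Gamma+o(1),$$
which proves (10).

*The singularity.* We have $\partial_u\Gamma=2(\Pr(\Pi_u\ge\Pi_w)-a)$, and similarly in $w$. Hence every maximizer is interior and satisfies
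$$a=\Pr(\Pi_u\ge\Pi_w),\qquad b=\Pr(\Pi_w\ge\Pi_u).\tag{11}$$
For large $\rho$ this system is a contraction, so $g=g_0$. At $a=b=a_0$, with $s=u+w$, the second derivative of $\Gamma$ in the direction $(1,-1)$ is positive exactly when
$$(S-1)\,sK(s)>1+p(s).\tag{12}$$
In that case $g>g_0$. Condition (12) holds for small $\rho$, since then $s\to\infty$. Thus $0<\rho_*<\infty$. The function $g$ agrees with $g_0$ to the right of $\rho_*$ but on no neighborhood of it, so it is not analytic there.

*Large $S$.* Put $(U,U')=(S-1)(u,w)$ and $c=(S-1)d$. As $S\to\infty$, (11) tends to
$$U=ce^{-U'},\qquad U'=ce^{-U},$$
in $C^1$ on compact sets. These are the equations of Karp and Sipser [19]. For $c<e$ they have a single, nondegenerate solution. Hence (11) has a single solution for large $S$, uniformly for $c$ in compact subsets of $[0,e)$. For $c>e$ their symmetric solution has $U>1$, which is the limit of (12). So $S(S-1)/(2\rho_*)\to e$.

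*The case $S=2$.* Put $\rho_1=K(s_*)$. Condition (12) is equivalent to $\rho<\rho_1$. It remains to exclude a solution of (11) with $\rho\ge\rho_1$ and $x=u-w\ne0$.

Let $s=u+w$ and $[f]=\pi^{-1}\int_0^\pi f(k)e^{-s(1-\cos k)}dk$. By Fourier inversion, the sum and the difference of the equations (11) read
$$\rho s=1+[\cos(x\sin k)],\qquad\rho=[(1+\cos k)\,\mathrm{sinc}(x\sin k)].$$
We use two inequalities. The first is $1-\cos z\le3(1-\mathrm{sinc}\,z)$, which holds because $z-3\sin z/(2+\cos z)$ increases. The second is $[f(\sin k)\cos k]\ge0$ for $f\ge0$, obtained by pairing $k$ with $\pi-k$.

Since $[1]=p(s)$ and $[1+\cos k]=K(s)$, we get $K(s)>\rho$ and
$$1+p(s)-\rho s\le3(K(s)-\rho).$$
From $K(s)>\rho\ge\rho_1$ we deduce $s<s_*<3$. Hence
$$J(s):=3K(s)-1-p(s)-\rho_1(3-s)\ge0 .$$
Moreover $sK(s)>\rho s>1$, while $1.8\,K(1.8)<0.99$, so $s>1.8$. The function $K$ is convex and $K'(1.8)>-0.13$. On $[1.8,s_*]$ we thus have $J'\ge\rho_1-0.39>0$. As $J(s_*)=0$, this forces $J(s)<0$, a contradiction. ∎

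## VI. Conclusion

With linear payoff and random histories, the reduced strategy space turns the minority game into a sparse system whose fluctuations obey closed, exact equations. This system never becomes efficient. Its phase transition is of Karp–Sipser type, with a threshold growing like $S^2$, whereas the simulations of the full game in [3] show a roughly linear growth of $\rho_c$.

Several questions remain. We have not treated the step payoff and real histories of [3]. Theorems 1–3 need $\delta>0$ and take $N\to\infty$ before the long-time limit. Outside the large-$\rho$ region of Theorem 3, we have not proved that $Q(\tau)$ settles down, nor that (8) has a single root. For $\kappa=0$ and $\rho\le S(S-1)$ we have no formula for the stationary $\sigma^2/N$, and we do not know whether it is singular at $\rho_*$.

## Appendix A

We construct the diffusions and prove uniqueness in Theorem 1. Here and in Appendix B, constants may depend on $S,\rho,\kappa,\delta$ and on a fixed time horizon.

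The load is unchanged when $y$ is multiplied by a positive number. Multiplying by $k(\tau)=e^{\kappa\tau}$ therefore leads to
$$Y(\tau)=Y(0)+\int_0^\tau k(u)L(Y(u))\,du+W(\tau).\tag{A1}$$
A *clock* is a Lipschitz function $\theta$ with $\theta(0)=0$ and $c\le\theta'\le C$. Write $E^\theta$ for expectations on $\mathcal T$ when $W_v=B_v\circ\theta$. Then (6) amounts to
$$\theta'(\tau)=k(\tau)^2E^\theta L_o(Y(\tau))^2.\tag{A2}$$
Steps (i)–(iii) hold for any deterministic $k$ with $c\le k\le C$.

**(i) Euler schemes.** Define $Y^r$ by evaluating $L$ in (A1) at $Y^r(r\lfloor u/r\rfloor)$. Its value at a label depends only on a ball of bounded radius, and on $W$ at finitely many times.

Apply (4) to two schemes at their latest grid points. The derivative of $\|Y^r-Y^{r'}\|^2$ is then at most $C$ times the sum of their displacements since those points. Hence
$$E\|Y^r(\tau)-Y^{r'}(\tau)\|^2\le C(\sqrt r+\sqrt{r'}).\tag{A3}$$
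This includes exact solutions ($r=0$). It uses only $E\|W(\tau)-W(\tau')\|^2\le C|\tau-\tau'|$.

**(ii) From costs to loads.** Among the players holding the label $v$, let $G_v(y',x)$ count those with two costs within $x$ of each other at $y'$. Let $\bar G_v(x)$ count those holding a label $w$ with $|y_w-y'_w|>x$. If $\phi$ is the fraction of such labels, then
$$|L_v(y)-L_v(y')|\le2G_v(y',2x)+2\bar G_v(x),\qquad\|\bar G(x)\|^2\le C\sqrt\phi.\tag{A4}$$
The second bound follows from $\bar G_v^2\le\bar G_v\deg v$ and the Cauchy–Schwarz inequality.

**(iii) Near ties are rare.** Condition on the tree. Let $D$ be the cost difference, under $Y^r$, of two strategies with labels $v\ne w$, and let $\Delta=\deg v+\deg w$. Then $D$ is a Gaussian martingale, started from a Gaussian of variance $2\delta^2$, plus a drift bounded by $C\Delta$.

Let $\omega$ be the supremum of $\Pr(D(\tau)\in I)$ over times $\tau$ and open intervals $I$ of length $x$. Let $f(u,z)$ be the probability that the martingale alone goes from $z$ at time $u$ into $I$ at time $\tau$. The derivative $\partial_zf$ is a difference of two Gaussian densities. Summing its suprema over intervals of length $x$ gives $E|\partial_zf(u,D(u))|\le C\omega(\tau-u)^{-1/2}$.

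Itô's formula on $[(\tau-h)^+,\tau]$ now yields
$$\omega\le Cx(1+h^{-1/2})+C\Delta\,\omega\sqrt h .$$
Taking $h=(2C\Delta)^{-2}$ gives $\omega\le C'\Delta x$. Thus, uniformly in $r\ge0$ and in the clock,
$$E^\theta\big[\deg o\cdot G_o(Y^r(\tau),x)\big]\le Cx.\tag{A5}$$
The same argument works on the finite hypergraph, apart from the $O(1)$ players who hold a label twice.

By (A3)–(A5), the schemes and their loads converge in $L^2$, uniformly in the clock, and the limit is the unique solution of (A1). Also, $E^\theta L_o(Y(\tau))^2$ is continuous in $\theta$ for the uniform norm, being a uniform limit of Gaussian integrals.

**(iv) At most one clock solves (A2).** In the time $s=\theta(\tau)$, a solution obeys $dY=\beta L(Y)\,ds+dB$, with $\beta=1/(kQ)$ and $d\tau/ds=1/(k^2Q)$. Drive two solutions by the same $B$ in this time, and put $\zeta(s)=\int_0^s|Q_1-Q_2|$. Gronwall's lemma gives $|\tau_1-\tau_2|\le C\zeta$, hence $\int_0^s|\beta_1-\beta_2|\le C\zeta$.

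Apply (4) with $\psi(z)=z|z|^{n-2}$, $n\ge2$. This gives
$$\|Y_1-Y_2\|_n\le C\zeta\,\|\deg\|_n\le Cn\zeta .$$
For small $\zeta$ take $n=4\log(1/\zeta)$. By Markov's inequality, the difference exceeds $C'\zeta\log(1/\zeta)$ with probability at most $\zeta^4$. Then (A4) and (A5) give $\zeta'\le C\zeta\log(2+1/\zeta)$. Since $\int_0d\zeta/(\zeta\log(1/\zeta))$ diverges, Osgood's lemma gives $\zeta=0$.

Existence of a clock solving (A2) follows from Appendix B.

## Appendix B

We prove the convergence in Theorem 1. It suffices to do so along a subsequence of any given subsequence. We borrow two devices from additive combinatorics [20]: the fourth-moment test of Fourier uniformity, and the following restriction inequality.

If $\nu\ge0$, $f$ is real and vanishes where $\nu$ does, and $\Lambda$ is a set of histories, then
$$\sum_{\mu\in\Lambda}\hat f(\mu)^2\le\|f^2/\nu\|_1\Big(\hat\nu(0)+|\Lambda|\max_{\mu\ne0}|\hat\nu(\mu)|\Big).\tag{B1}$$
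Indeed, put $f_\Lambda=\sum_{\mu\in\Lambda}\hat f(\mu)h(\mu)$. The left side is $\langle f,f_\Lambda\rangle$, and its square is at most $\|f^2/\nu\|_1\langle\nu,f_\Lambda^2\rangle$. Expanding the last factor gives (B1).

We work on an event of probability tending to one that depends only on the strategies. On it, (3) and (A4) hold and all degrees are at most $\log P$. Moreover, the indicator of the labels of positive degree has mean at most $1-c$, and its other Fourier coefficients are at most $P^{-1/3}$. The last property follows from the bounded differences inequality.

**(i) Small and large steps.** Replace $y(t)$ by $e^{\kappa t/P}y(t)$. With $a_\mu=\hat L(\mu)$ and $k_t=e^{\kappa(t+1)/P}$, the step is $k_ta_{\mu_t}h(\mu_t)$. Define
$$\mathcal M_P(\eta,\tau)=E\,\frac1P\sum_{t<\tau P}\sum_\mu a_\mu(t)^2\,1\{|a_\mu(t)|>\eta\}.$$
These functions are uniformly Lipschitz in $\tau$. Along a subsequence they converge for $\eta=1,\frac12,\frac13,\dots$, and the limits increase to some $\mathcal M(\tau)$. Choose $\eta_P\to0$ so slowly that $\eta_P\ge P^{-1/12}$ and $\mathcal M_P(\eta_P,\tau)\to\mathcal M(\tau)$.

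Split $a=a^-+a^+$, where $a^-$ keeps the coefficients of modulus at most $\eta_P$. Put $L^-=\sum_\mu a^-_\mu h(\mu)$. Define a martingale $W$ and a function $\theta$ by the increments
$$\Delta W=k_t\big(a^-_{\mu_t}h(\mu_t)-L^-/P\big),\qquad\Delta\theta=k_t^2\|L^-\|^2/P .$$
Apply (B1) with $f=L$, with $\nu$ the above indicator, and with $\Lambda$ the support of $a^+$. Since $|\Lambda|\le CP^{1/6}$, we get $\|L^-\|^2\ge c$. So $\theta$, interpolated linearly in $\tau=t/P$, is a random clock.

**(ii) The small steps act as independent Brownian motions.** Let $F_v$ be a fixed function of the ball of given radius around $v$, of its initial values, and of $W$ in that ball at finitely many times $\lfloor\tau_jP\rfloor$. Suppose that it is almost everywhere continuous and bounded by a polynomial in $\deg v$. We claim that
$$\max_\mu\big|\hat F(\mu)-1_{\{\mu=0\}}E^\theta F_o\big|\to0\quad\text{in probability.}\tag{B2}$$

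First take $F_v=\varphi_v\exp(i\sum_t\xi(t)\cdot\Delta W(t))$. Here $\varphi_v$ is a bounded real function of the initial values, vanishing unless the ball is a given tree. The vector $\xi$ is indexed by the labels of that tree and is constant between the times $\tau_j$. The variable
$$Z_v=\exp\sum_t\big(i\xi\cdot\Delta W+\tfrac12|\xi|^2\Delta\theta\big)$$
is bounded. It suffices to show that $f_v=\varphi_vZ_v-E\varphi_o$ satisfies $E\sum_\mu|\hat f(\mu)|^4\to0$.

This sum is the average of $f_{v_1}\bar f_{v_2}f_{v_3}\bar f_{v_4}$ over $v_1+v_2+v_3+v_4=0$. The four balls are asymptotically disjoint and independent. On expanding the product, it is enough to show that each product of the $Z$'s and their conjugates may be replaced by $1$.

Such a product has the same form as $Z$, on a union of balls. The conditional covariance of $\Delta W_w$ and $\Delta W_{w'}$ is
$$k_t^2\big(\chi_{w+w'}/P-L^-_wL^-_{w'}/P^2\big),\qquad\chi=\sum_\mu(a_\mu^-)^2h(\mu).$$
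The terms $k_t^2\chi_0/P$ cancel against $\Delta\theta$. Third moments are $O(\eta_P/P)$. We also have $\|\chi\|\le C\eta_P$, $\|L^-\|\le C$ and $|L^-_w|\le C\sqrt P$.

Now let $w\ne w'$ occupy given positions in the balls, and condition on the hypergraph. The laws of $w$ and of $w+w'$ have densities with respect to the uniform law, whose mean squares are bounded in expectation:

- The density of $w$ is at most the size of the ball around $w$.
- If $w,w'$ lie in different balls, they are independent, and the density of their sum is a convolution.
- If they lie in the same ball, relabel the hypergraph at random. Two different unordered pairs receive the same sum with probability at most $1/(P-3)$, and the sizes of balls have bounded moments.

Average over the quadruple and use the Cauchy–Schwarz inequality. At each step the expectation then changes by $O(\eta_P/P+P^{-3/2})$. There are $O(P)$ steps, so (B2) holds for these $F$.

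These functions determine weak convergence. The clocks form a compact set, and the corresponding Gaussian laws are dominated by a multiple of a single Gaussian law. Hence the case $\mu=0$ extends to all admissible $F$. The other cases follow by approximation in $L^1$, because $|\hat f(\mu)|\le\|f\|_1$.

**(iii) The large steps vanish.** Let $z(0)=y(0)$ and $\Delta z=k_tL(z)/P+\Delta W$. Up to $O(1/P)$, this is the Euler scheme of mesh $1/P$ driven by $W$. So (A3) compares it with $Y^r$, up to $o(1)$. Put
$$\Xi(t)=\sum_{t'<t}k_{t'}^2\Big((a^+_{\mu_{t'}})^2+\frac1P\sum_\mu(a^+_\mu)^2\Big).$$
Then $\limsup E\,\Xi(\lfloor\tau P\rfloor)\le C\mathcal M(\tau)$. For each fixed $\lambda>0$,
$$E\Big[e^{-\lambda^2\Xi(t)/2}\,\frac1P\sum_v\cosh\lambda\big(y_v(t)-z_v(t)\big)\Big]\le1+o(1).\tag{B3}$$

To see this, first add the drift $k_t(L(y)-L(z))/P$ to $y-z$. By (4) with $\psi=\sinh(\lambda\,\cdot)$, the sum grows by a factor at most $1+O(P^{-2}\log^2P)$. Next add the centered large step. For $X=\pm\lambda k_ta^+_{\mu_t}h_v(\mu_t)$, the inequality $e^{X-X^2/2}\le1+X+X^2/2$ gives, conditionally on the past,
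$$E\exp\big(X-EX-\tfrac12X^2-\tfrac12EX^2\big)\le1 .$$
Since $X^2+EX^2=\lambda^2\Delta\Xi$ for every $v$, (B3) follows.

Fix $t=\lfloor\tau P\rfloor$ and a number $\zeta\in(0,\frac12)$ larger than $\limsup E\,\Xi(t)$. Put $l=\log(1/\zeta)$. The event $\Xi>1$ has probability at most $\zeta$. Off this event, let $j\ge0$ be minimal with $\Xi\le2^j\zeta$, and set $x=4(2^j\zeta l)^{1/2}$. Then $x$ takes $O(l)$ possible values, and $x^2\le32(\Xi+\zeta)l$.

Apply (B3) with $\lambda^2=l/(2^j\zeta)$ for each $j$. The expected fraction of labels with $|y_v-z_v|>x$ is at most $Cl\zeta^{7/2}\le C'\zeta^2$. Take $r$ small, depending on $\zeta$. By (A3) and (A4) we can write
$$L(y)=L(Y^r)+f+f',\qquad|f|\le\nu:=2G(Y^r,4x),\qquad E\big[\|f'\|^2;\ \Xi\le1\big]\le C\zeta .$$

Now fix $\eta>0$ and let $\Lambda=\{\mu:|a_\mu(t)|>\eta\}$, so that $|\Lambda|\le C/\eta^2$. Reversing all signs shows that $E^\theta L_o(Y^r)=0$. By (B2), all Fourier coefficients of $L(Y^r)$ tend to zero uniformly.

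By (B2) and (A5), $\hat\nu(0)\le Cx+o(1)$, and the other coefficients of $\nu$ tend to zero uniformly. So (B1) gives $\sum_\Lambda\hat f^2\le Cx^2+o(1)$. Altogether,
$$\limsup E\sum_{\mu\in\Lambda}a_\mu(t)^2\le C\zeta\log(1/\zeta),$$
with $C$ independent of $\eta$. When no such $\zeta$ exists we use the bound (3) instead. Integrating in time and letting $\eta\to0$, we obtain
$$\mathcal M(\tau)\le C\int_0^\tau\mathcal M\log(2+1/\mathcal M).$$
Osgood's lemma gives $\mathcal M=0$.

**(iv) Identification of the limit.** Now $E\,\Xi\to0$, so (B3) shows that $y-z$ tends to zero outside a vanishing fraction of the labels. Combining (A3)–(A5) with (B2) and letting $r\to0$, we get for every $\tau$
$$\|L(y(\lfloor\tau P\rfloor))\|^2-E^\theta L_o(Y(\tau))^2\to0\quad\text{in probability.}$$
Since $\mathcal M=0$, we also have $\theta(\tau)-\int_0^\tau k^2\|L(y)\|^2\to0$. By compactness and continuity in the clock, every limit law of $\theta$ is carried by solutions of (A2). There is at most one such solution. With (2), this proves Theorem 1. ∎

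## Appendix C

We complete the proof of Theorem 3. Constants now depend only on $S$. Let $\bar Q>0$, and set $X=Y/\bar Q$ and $s=\bar Q^{-2}\int Q\,d\tau$. Then
$$dX=b(s)L(X)\,ds+dB,\qquad b=\bar Q/Q .$$
For a function of time write $[\![f]\!]^2=\limsup_{T}T^{-1}\int_0^Tf^2ds$. Condition on a finite tree $\mathcal T$ with $n$ players, and let $|\cdot|$ be the unnormalized Euclidean norm. We claim that
$$[\![\,E|L(X)|^2-R(\mathcal T)\,]\!]\le Cn^5\,[\![b-1]\!].\tag{C1}$$
The left side is zero for $n\le1$.

**(i) Unused strategies.** By (5) and Itô's formula, $E|X(s)-L^*\int_0^sb|^2=O(s)$. So the $b$-weighted time average of $L(X)$ tends to $L^*$, and the weighted frequencies tend to $\pi$. Call a strategy *active* if $\pi_{is}>0$. The others are used during a vanishing fraction of the time.

Let $L^{\rm a}$ be the load when only active strategies are allowed, and put
$$\Psi(y)=\sum_i\Big(\min_{s\text{ active}}\varepsilon_{is}y_{v_{is}}-\sum_s\pi_{is}\varepsilon_{is}y_{v_{is}}\Big).$$
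Then $\nabla\Psi=L^{\rm a}-L^*$. Let $\mathcal E$ be the span of the linear forms giving the cost differences between active strategies of a same player. The function $\Psi$ depends only on the projection of $y$ onto $\mathcal E$, and $L^*\perp\mathcal E$ by optimality. So the projection of $X$ has drift $b\nabla\Psi$, except during a vanishing fraction of the time.

**(ii) The reference equilibrium.** Consider the diffusion on $\mathcal E$ with drift $\nabla\Psi$ and reversible law $\nu\propto e^{2\Psi}$. On a tree the cost differences of different players are independent coordinates, so $\nu$ factorizes over the players.

Up to a common shift, the active costs of player $i$ are independent exponentials of rates $2\pi_{is}$. He therefore uses $s$ with probability $\pi_{is}$. Hence $f=|L^{\rm a}|^2-R(\mathcal T)$ has mean zero under $\nu$, and $|f|\le n^2$.

Align the signs and take a cluster of $j$ labels connected by active strategies. On it $L^*$ is constant and has an integer sum. Removing leaves shows that its frequencies are multiples of $1/j$. Thus every active frequency is at least $1/(Sn)$. The linear map from the exponentials to $\mathcal E$ has norm at most $Cn$. So $\nu$ has a Poincaré constant $C_\nu\le Cn^4$.

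**(iii) Comparison.** We use the Feynman–Kac bound [21]. For the stationary reference diffusion and a bounded deterministic function $\alpha(s)$,
$$\log E\exp\int\alpha f\,ds\le\int\sup_{\int\varphi^2d\nu=1}\Big(\alpha\int f\varphi^2d\nu-\tfrac12\int|\nabla\varphi|^2d\nu\Big)ds .$$
Since $|\int f\varphi^2d\nu|\le2n^2(\mathrm{Var}_\nu|\varphi|)^{1/2}$, the supremum is at most $2C_\nu n^4\alpha^2$.

By Girsanov's theorem, the projected path of $X$ on $[0,T]$ has relative entropy at most $2n^2\int_0^T(b-1)^2ds+o(T)$ with respect to the reference path. The entropy inequality gives
$$\int_0^T\alpha\,Ef(X)\,ds\le2C_\nu n^4\int_0^T\alpha^2ds+2n^2\int_0^T(b-1)^2ds+o(T).$$
The choice $\alpha=Ef(X)/(4C_\nu n^4)$ proves (C1).

**(iv) Averaging over the tree.** By mass transport, $Q=E[\,|L|^2/|\mathcal T|\,]$. Since $n$ has exponential tails, Minkowski's inequality and Fatou's lemma give
$$[\![Q-q_0]\!]\le C\,E[n^5;\ n\ge2]\;[\![\bar Q/Q-1]\!].$$
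If $Q$ converges, take $\bar Q$ equal to its limit. The right side vanishes, so the limit is $q_0$.

For large $\rho$, take $\bar Q=q_0$ instead. We have $E[n^5;\ n\ge2]=O(\rho^{-2})$, and isolated players give $Q\ge e^{-S^2/\rho}/\rho$. Hence $[\![Q-q_0]\!]\le(C/\rho)[\![Q-q_0]\!]$, and this quantity is zero once $\rho>C$. By (3), the times $s$ and $\tau$ run at comparable rates, which finishes the proof. ∎
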